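# A Short Proof of Linear Convergence for Entropy-Regularized Natural Policy Gradient with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cayci, He and Srikant showed that entropy-regularized natural policy gradient (NPG) with log-linear policies converges linearly up to an approximation error. Their proof controls the Fisher information matrix and the convergence estimate simultaneously, through a stopping-time argument. We give a short proof in which this circularity does not arise. The concentrability assumption of the theorem already keeps the Fisher matrices uniformly non-singular, for every step-size, by one application of the Cauchy–Schwarz inequality. The theorem then follows, with its stated constants, from a standard one-step inequality and Pythagoras' theorem.

**Key words.** reinforcement learning, natural policy gradient, entropy regularization

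## 1. Introduction

Natural policy gradient [9] improves a parameterized policy in a Markov decision process (MDP) by gradient steps preconditioned with the Fisher information matrix. In large problems, it is usually combined with function approximation and an entropy bonus. Cayci, He and Srikant analyzed this combination for log-linear policies. They proved that a constant step-size gives linear convergence up to an approximation error [3, Theorem 3.17].

The difficulty is that bounding the NPG step requires a lower bound on the Fisher matrix. In [3], that lower bound is deduced from the convergence estimate, which itself requires a bounded step. The circle is broken by a three-step argument, given as a sketch. A Kullback–Leibler potential bounds the action probabilities, the action probabilities bound the Fisher matrix, and a contradiction at a stopping time shows that the bounds persist.

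In this paper, we remove all three steps. We compare the Fisher matrix of each iterate directly with that of the optimal policy. The comparison uses nothing about how the iterate was produced.

### 1.1. Main Contributions

- *Non-singularity by a change of measure:* One chain of inequalities (Lemma 3.3) replaces the stopping-time argument. The resulting constant is explicit and involves no smallest state-action probability. The argument in [3] passes through a quantity that is exponentially small in the reciprocal of that probability.

- *Linear convergence with the stated constants:* We prove all three bounds of [3, Theorem 3.17] under the same assumptions (Theorem 3.5). The regression error contains a part that the centered features cannot fit, and this part pays for the second-order term of the update. This observation also closes two gaps in the original calculation (Remark 3.6). The policy gradient theorem is not needed, and the only result we quote is Hoeffding's lemma.

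For completeness, we also derive the other principal result of [3], the $\tilde O(1/T)$ rate for NPG with averaging. That derivation condenses the original argument and claims no new idea.

### 1.2. Related Work

*NPG with function approximation:* The potential and the one-step inequality in Lemma 3.4 come from the NPG regret lemma of Agarwal et al. [1], in the regularized form of [3]. They rest on the performance difference identity of Kakade and Langford [10]. Bounding the softmax normalizer by Hoeffding's lemma [8] is standard in the analysis of exponential weights. Linear rates without regularization are proved in [2, 14] with increasing step-sizes. Zorba et al. [15] obtain a linear rate with regularization when the Q-functions are realizable.

*NPG in the tabular setting:* Linear convergence under entropy regularization is established in [4, 11], and elementary proofs are given in [12]. These arguments use exact or nearly exact policy improvement, which a mean-square bound on the regression error does not provide.

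*Non-singularity of the Fisher matrix:* A uniform lower bound is often assumed [6, 7]. Chen et al. [5] prove one along the policy gradient flow, for features that make the regularizer radially unbounded. We are not aware of an earlier derivation from concentrability.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\sigma_1(G)$ for the smallest eigenvalue of a positive semidefinite matrix $G$. For distributions $P\ll Q$ on a finite set, let $\chi^2(P\|Q)=\mathbb E_Q[(P/Q-1)^2]$. Applying the Cauchy–Schwarz inequality to $\mathbb E_Q[(P/Q-1)x]$ gives, for every function $x$,

$$
\mathbb E_P\,x\le \mathbb E_Q\,x+\sqrt{\chi^2(P\|Q)\,\mathbb E_Q\,x^2}. \tag{1.1}
$$

## 2. System Model and Algorithms

This section recalls the setting of [3].

### 2.1. Markov Decision Processes

The MDP has finite state and action spaces $\mathbb S$ and $\mathbb A$, transition kernel $\mathcal P$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. The rewards satisfy $0\le r_{\min}\le r(s,a)\le r_{\max}$.

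**Policies.** Given features $\phi_{s,a}\in\mathbb R^d$ with $\|\phi_{s,a}\|\le1$, let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$. The visitation distributions of a policy $\pi$ are

$$
d^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_\pi(s_k=s\mid s_0\sim\mu),\qquad \nu^\pi(s,a)=d^\pi(s)\pi(a|s).
$$

Every $\pi_\theta$ is strictly positive, so all $d^{\pi_\theta}$ have the same support, the set of reachable states.

**Objective.** For $\lambda>0$, the regularized value function is

$$
V^\pi(s)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)-\lambda\log\pi(a_k|s_k)\big)\,\Big|\,s_0=s\Big],
$$

and $V^\pi(\mu)$ is its mean under $\mu$. As in [3], we assume that $V^{\pi_\theta}(\mu)$ has a maximizer $\theta^*\in\mathbb R^d$, and write $\pi^*=\pi_{\theta^*}$.

Subscripts $t$ and $*$ refer to the iterate $\pi_t=\pi_{\theta_t}$ and to $\pi^*$. In particular, $\mathbb E_t$ and $\mathbb E_*$ are expectations under $\nu_t$ and $\nu_*$. We put $\|x\|_t=(\mathbb E_t x^2)^{1/2}$. Progress is measured by the nonnegative quantities

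$$
\Delta_t=V_*(\mu)-V_t(\mu),\qquad \Phi_t=\mathbb E_*\log\frac{\pi^*(a|s)}{\pi_t(a|s)} .
$$

**Q-functions.** Let

$$
Q_t(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V_t(s'),\qquad q_t=Q_t-\lambda\log\pi_t .
$$

The mean of $q_t(s,\cdot)$ under $\pi_t(\cdot|s)$ is $V_t(s)$. The entropy $h_t(s)$ of $\pi_t(\cdot|s)$ lies in $[0,\log|\mathbb A|]$, so

$$
V_{\min}:=\frac{r_{\min}}{1-\gamma}\le V_t\le V_{\max}:=\frac{r_{\max}+\lambda\log|\mathbb A|}{1-\gamma},\qquad q_t\ge V_{\min}. \tag{2.1}
$$

**Fisher matrix.** The score function

$$
\psi_t(s,a)=\nabla_\theta\log\pi_t(a|s)=\phi_{s,a}-\sum_{a'}\pi_t(a'|s)\phi_{s,a'}
$$

has mean zero under $\pi_t(\cdot|s)$ and Euclidean norm at most $2$. The Fisher matrix is $G_t=\mathbb E_t[\psi_t\psi_t^\top]$. Since $\theta_t^\top\psi_t=\log\pi_t+h_t$, we also have

$$
q_t+\lambda\theta_t^\top\psi_t=Q_t+\lambda h_t\in[0,V_{\max}]. \tag{2.2}
$$

### 2.2. Entropy-Regularized NPG

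Starting from $\theta_0=0$, the algorithm iterates

$$
w_t\in\arg\min_{w\in\mathbb R^d}\|q_t-w^\top\psi_t\|_t^2,\qquad \theta_{t+1}=\theta_t+\eta w_t. \tag{2.3}
$$

We denote the minimum value by $L_t$, and set $\epsilon_{\rm approx}=\sup_tL_t$.

### 2.3. Entropy-Regularized NPG with Averaging

Let $R>0$ and $\Xi_t(s,a)=Q_t(s,a)-\sum_{a'}\pi_t(a'|s)Q_t(s,a')$. Starting from $\theta_0=0$, this variant iterates

$$
w_t\in\arg\min_{\|w\|\le R}\|\Xi_t-w^\top\psi_t\|_t^2,\qquad \theta_{t+1}=\theta_t+\frac{w_t-\lambda\theta_t}{\lambda(t+1)}. \tag{2.4}
$$

We denote the supremum over $t$ of the minimum value by $\epsilon(R)$.

## 3. Main Results

### 3.1. Linear Convergence of Entropy-Regularized NPG

We use the two assumptions of [3, Theorem 3.17].

**Assumption 3.1 (Concentrability).** There is a constant $C^\star<\infty$ with $\chi^2(\nu_*\|\nu_t)\le C^\star$ for all $t$.

**Assumption 3.2 (Regular features).** The matrix $G_0$ is non-singular.

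If $C^\star=0$, then $\Phi_t=\Delta_t=0$ for all $t$ and the convergence bounds are trivial. We therefore take $C^\star>0$. The following lemma is the main simplification.

**Lemma 3.3 (Non-singularity).** *Every sequence of log-linear policies that satisfies Assumptions 3.1–3.2 has*

$$
\inf_{t\ge0}\sigma_1(G_t)\ \ge\ \sigma_0:=\Big(\frac{\sigma_1(G_*)}{2(1+\sqrt{C^\star})}\Big)^2>0 .
$$

*Proof.* Let $u$ be a unit vector. For any log-linear policy $\pi$,

$$
u^\top G^\pi u=\mathbb E_{s\sim d^\pi}\operatorname{Var}_{a\sim\pi(\cdot|s)}(u^\top\phi_{s,a}).
$$

This vanishes exactly when $u^\top\phi_{s,a}$ is constant in $a$ at every reachable state. That condition does not depend on $\pi$, so $G_*$ is non-singular because $G_0$ is.

Now let $x=u^\top\psi_t$, which is $u^\top\phi_{s,a}$ minus a function of $s$. A variance is at most the second moment about any point. Using this, then $|x|\le2$, and then (1.1), we get

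$$
\sigma_1(G_*)\le\mathbb E_*x^2\le2\,\mathbb E_*|x|\le2(1+\sqrt{C^\star})\,\|x\|_t=2(1+\sqrt{C^\star})\sqrt{u^\top G_tu}.\qquad\square
$$

We next state the one-step inequality of [1, 3]. A direct proof is in Appendix A.1.

**Lemma 3.4 (One step).** *Suppose that $\theta_{t+1}=\theta_t+\eta g$ with $\eta>0$, and let $e_t=q_t-V_t-g^\top\psi_t$. Then $e_t(s,\cdot)$ has mean zero under $\pi_t(\cdot|s)$ for every $s$, and*

$$
\Phi_{t+1}+\eta(1-\gamma)\Delta_t\le(1-\eta\lambda)\Phi_t+\eta\Big(\mathbb E_*e_t+\frac\eta2\|g\|^2\Big). \tag{3.1}
$$

The main theorem is [3, Theorem 3.17], together with the existence of the constant $\sigma$ in its step-size [3, Lemma 3.16].

**Theorem 3.5 (Linear convergence).** *Under Assumptions 3.1–3.2, there is a constant $\sigma>0$ with $\inf_t\sigma_1(G_t)\ge\sigma$ for which the following holds. If*

$$
0<\eta\le\min\Big\{\frac{(1-\gamma)\sigma^2r_{\min}}{(r_{\max}+\lambda\log|\mathbb A|)^2},\ \frac1{2\lambda}\Big\} \tag{3.2}
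$$

*and $\rho=1-\eta\lambda$, then for every $T\ge1$ the iterates (2.3) satisfy*

$$
\Phi_T\le\rho^T\log|\mathbb A|+\frac{\sqrt{C^\star\epsilon_{\rm approx}}}{\lambda}, \tag{3.3}
$$

$$
\min_{0\le t<T}\Delta_t\le\frac{\lambda\rho^T\log|\mathbb A|}{(1-\gamma)(1-\rho^T)}+\frac{\sqrt{C^\star\epsilon_{\rm approx}}}{1-\gamma}, \tag{3.4}
$$

$$
\Delta_T\le\frac{\rho^T\log|\mathbb A|}{\eta(1-\gamma)}+\frac{\sqrt{C^\star\epsilon_{\rm approx}}}{\lambda\eta(1-\gamma)}. \tag{3.5}
$$

*One may take $\sigma=\min\{1,C^\star\}^{1/4}\sigma_0$, where $\sigma_0$ is the constant of Lemma 3.3 or any other positive lower bound on $\inf_t\sigma_1(G_t)$.*

The proof is in Appendix A.2. The statement in [3] asserts only that a suitable $\sigma$ exists. Here it is an explicit function of $C^\star$ and $G_*$. Moreover, when $C^\star\ge1$, every positive lower bound on the Fisher eigenvalues is suitable.

**Remark 3.6 (Constants).** The calculation in [3] applies $\mathbb E_*x\le\sqrt{C^\star}\|x\|_t$ to a residual $x$ with nonzero mean. For such functions, Assumption 3.1 gives only the factor $\sqrt{1+C^\star}$. Its bound on the second-order term also requires half of the first step-size in (3.2). We apply (1.1) to the centered residual $e_t$ and incur neither loss.

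**Remark 3.7 (Size of the error term).** The quantity $\epsilon_{\rm approx}$ of [3] is at least $\|V_t\|_t^2$, so it does not vanish even for expressive features. In fact, with $1+C^\star$ in place of $C^\star$, the error term in (3.4) would bound the optimality gap of *every* policy (Appendix B.1). The value bounds are therefore weak for large $C^\star$, and they can be informative only if the distinction in Remark 3.6 is kept. Mei et al. [13] give a bandit example in which an approximation error likewise exceeds every optimality gap.

### 3.2. Convergence of Entropy-Regularized NPG with Averaging

Define

$$
c_t=\mathbb E_{s\sim d_*}\chi^2\big(\pi^*(\cdot|s)\,\|\,\pi_t(\cdot|s)\big),\qquad \bar c_T=\frac1T\sum_{t=0}^{T-1}c_t,\qquad p_{\min}=\inf_{t,s,a}\pi_t(a|s).
$$

**Theorem 3.8 (Averaging).** *Suppose that $M=\|d_*/\mu\|_\infty<\infty$. For all $\lambda,R>0$ and $T\ge1$, the iterates (2.4) satisfy*

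$$
\lambda\Phi_T+\frac{1-\gamma}{T}\sum_{t=0}^{T-1}\Delta_t\le\sqrt{\frac{\bar c_T\,M\,\epsilon(R)}{1-\gamma}}+\frac{2R^2(1+\log T)}{\lambda T}.
$$

*Moreover, $\bar c_T\le1/p_{\min}\le|\mathbb A|e^{2R/\lambda}$.*

The proof is in Appendix A.3. Dropping either term on the left gives the bounds of [3, Theorem 3.6]. There, the average of $c_t$ is printed over $1\le t\le T$. This is an index misprint, and Appendix B.2 shows that it must be corrected.

## 4. Conclusion and Future Work

Concentrability transfers non-singularity of the Fisher matrix from the optimal policy to every iterate. Linear convergence of entropy-regularized NPG therefore reduces to a single scalar recursion. Since Lemma 3.3 uses neither the update rule nor the regularizer, it may also simplify analyses of sample-based and unregularized methods that make the same assumption.

## Appendix A. Convergence Analysis

### A.1. Proof of Lemma 3.4

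Both $q_t-V_t$ and $\psi_t$ have mean zero under $\pi_t(\cdot|s)$, hence so does $e_t$.

The definition of $d_*$ gives

$$
d_*(s')=(1-\gamma)\mu(s')+\gamma\,\mathbb E_*\mathcal P(s'|s,a),\qquad (1-\gamma)V_*(\mu)=\mathbb E_*[r-\lambda\log\pi^*].
$$

Using these two identities in turn,

$$
\mathbb E_*[q_t-V_t]=\mathbb E_*[r-\lambda\log\pi_t]-(1-\gamma)V_t(\mu)=(1-\gamma)\Delta_t+\lambda\Phi_t. \tag{A.1}
$$

The update is $\pi_{t+1}=\pi_t\exp(\eta g^\top\psi_t)/Z$, where $Z(s)=\mathbb E_{a\sim\pi_t(\cdot|s)}\exp(\eta g^\top\psi_t(s,a))$. Hoeffding's lemma [8] states that $\log\mathbb E\exp(X)\le\ell^2/8$ if $X$ has mean zero and takes values in an interval of length $\ell$. It applies to $Z(s)$ with $\ell=2\eta\|g\|$. Thus

$$
\Phi_{t+1}-\Phi_t=\mathbb E_*[\log Z-\eta g^\top\psi_t]\le\frac{\eta^2}2\|g\|^2-\eta\,\mathbb E_*[q_t-V_t-e_t].
$$

Substituting (A.1) gives (3.1). $\square$

### A.2. Proof of Theorem 3.5

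Let $0<\sigma_0\le\inf_t\sigma_1(G_t)$, as provided by Lemma 3.3, and put $\sigma=\min\{1,C^\star\}^{1/4}\sigma_0\le\sigma_0$. Condition (3.2) implies $\eta\le\sqrt{C^\star}\,\sigma_0^2V_{\min}/V_{\max}^2$. We apply Lemma 3.4 with $g=w_t$, and compare both of its error terms with $v_t=\mathbb E_tq_t=\mathbb E_tV_t$.

*The step.* Since $\mathbb E_t\psi_t=0$, the normal equations of (2.3) can be written as $G_tw_t=\mathbb E_t[\psi_t(q_t-V_{\min})]$. By (2.1), $q_t-V_{\min}\ge0$, so $\sigma_0\|w_t\|\le2(v_t-V_{\min})$. Using $4V_{\min}(v_t-V_{\min})\le v_t^2$ and $v_t-V_{\min}\le V_{\max}$, we obtain

$$
\frac\eta2\|w_t\|^2\le\sqrt{C^\star}\,\frac{2V_{\min}(v_t-V_{\min})^2}{V_{\max}^2}\le\sqrt{C^\star}\,\frac{v_t^2}{2V_{\max}}. \tag{A.2}
$$

*The residual.* The regression residual in (2.3) is $V_t+e_t$, and $e_t$ is orthogonal under $\nu_t$ to every function of the state. Hence $L_t=\|V_t\|_t^2+\|e_t\|_t^2$. Also, $L_t\le V_{\max}^2$ by (2.2), because $w=-\lambda\theta_t$ is feasible in (2.3). Therefore

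$$
v_t^2\le L_t-\|e_t\|_t^2\le2V_{\max}\big(\sqrt{L_t}-\|e_t\|_t\big).
$$

Since $\mathbb E_te_t=0$, inequality (1.1) now gives

$$
\mathbb E_*e_t\le\sqrt{C^\star}\,\|e_t\|_t\le\sqrt{C^\star}\Big(\sqrt{L_t}-\frac{v_t^2}{2V_{\max}}\Big). \tag{A.3}
$$

*The recursion.* The terms in $v_t^2$ cancel when (A.2) and (A.3) are added. With $B=\sqrt{C^\star\epsilon_{\rm approx}}$, inequality (3.1) becomes

$$
\Phi_{t+1}+\eta(1-\gamma)\Delta_t\le\rho\,\Phi_t+\eta B.
$$

The policy $\pi_0$ is uniform, so $\Phi_0\le\log|\mathbb A|$. Iterating, and using $\eta\sum_{t<T}\rho^t=(1-\rho^T)/\lambda$, yields

$$
\Phi_T+\eta(1-\gamma)\sum_{t=0}^{T-1}\rho^{T-1-t}\Delta_t\le\rho^T\log|\mathbb A|+\frac{1-\rho^T}{\lambda}B. \tag{A.4}
$$

All terms on the left are nonnegative. Keeping only $\Phi_T$ gives (3.3). Dropping $\Phi_T$ and replacing each $\Delta_t$ by the smallest one gives (3.4). Applying (A.4) with $T+1$ and keeping only the term in $\Delta_T$ gives (3.5). $\square$

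### A.3. Proof of Theorem 3.8

By (2.4), $\lambda\theta_{t+1}$ is a convex combination of $\lambda\theta_t$ and $w_t$, so $\|\lambda\theta_t\|\le R$ for all $t$. It follows that $p_{\min}\ge e^{-2R/\lambda}/|\mathbb A|$. Also, $c_t=\mathbb E_*[\pi^*/\pi_t]-1\le1/p_{\min}$.

Apply Lemma 3.4 with $\eta=1/(\lambda(t+1))$ and $g=w_t-\lambda\theta_t$, so that $\|g\|\le2R$. Subtracting from (2.2) its mean under $\pi_t(\cdot|s)$ gives $q_t-V_t+\lambda\theta_t^\top\psi_t=\Xi_t$. Hence $e_t=\Xi_t-w_t^\top\psi_t$, and $\|e_t\|_t^2\le\epsilon(R)$.

Use (1.1) with $P=\nu_*$ and $Q(s,a)=d_*(s)\pi_t(a|s)$. Here $\chi^2(P\|Q)=c_t$ and $\mathbb E_Qe_t=0$. Since $d_*\le M\mu\le Md_t/(1-\gamma)$, we get $\mathbb E_*e_t\le\sqrt{c_tM\epsilon(R)/(1-\gamma)}$. Dividing (3.1) by $\eta$ gives

$$
\lambda(t+1)\Phi_{t+1}-\lambda t\,\Phi_t+(1-\gamma)\Delta_t\le\sqrt{\frac{c_tM\epsilon(R)}{1-\gamma}}+\frac{2R^2}{\lambda(t+1)}.
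$$

Average over $0\le t<T$. The potentials telescope, and the claim follows from concavity of the square root and $\sum_{k=1}^T1/k\le1+\log T$. $\square$

## Appendix B. Complements

Neither of the following observations is used in the proofs above.

### B.1. Proof of the Claim in Remark 3.7

Let $B'=\sqrt{(1+C^\star)\epsilon_{\rm approx}}$. Every policy has value at least $V_{\min}$, so it suffices to show that $(1-\gamma)(V_*(\mu)-V_{\min})\le B'$ in the setting of Theorem 3.5. We may assume $B'\le V_{\max}$.

The first inequality in (A.2), together with $v_t^2\le\epsilon_{\rm approx}$ and $2\sqrt{C^\star}\le1+C^\star$, gives $\frac\eta2\|w_t\|^2\le V_{\min}$. The Cauchy–Schwarz inequality gives $\mathbb E_*[V_t+e_t]\le B'$. The identity for $d_*$ in Appendix A.1 gives $\mathbb E_*V_t\ge(1-\gamma)V_t(\mu)+\gamma V_{\min}$. Substituting these bounds into (3.1),

$$
\Phi_{t+1}\le\Phi_t+\eta\big[B'-(1-\gamma)(V_*(\mu)-V_{\min})\big].
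$$

Since $\Phi_t\ge0$ for all $t$, the bracket is nonnegative. $\square$

### B.2. The Range of Summation in Theorem 3.8

Take one state and three actions, with scalar features $(-1,0,1)$ and rewards $(0,1,\tfrac12)$. The mean reward under $\pi_\theta$ is

$$
\frac12+\frac{1-e^{-\theta}}{2(e^{-\theta}+1+e^{\theta})}.
$$

It exceeds $\frac12$ exactly when $\theta>0$, and tends to $\frac12$ as $\theta\to\infty$. Thus, as $\lambda\downarrow0$, the maximizer $\theta^*$ stays in a compact subset of $(0,\infty)$, and $\Delta_0$ stays bounded away from zero.

The unconstrained solution of the regression in (2.4) at $t=0$ is $\frac14$. For small $\lambda$, the choice $R=\lambda\theta^*$ therefore gives $w_0=R$, $\theta_1=\theta^*$ and $c_1=0$. With the range $1\le t\le T$, the value bound at $T=1$ would read $(1-\gamma)\Delta_0\le2\lambda(\theta^*)^2$. This fails for small $\lambda$.
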